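# Uniqueness and optimal approximation for behavior-constrained logistic policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A treatment policy is easier to adopt when it stays near the standard of care. Inference for relative sparsity secures this with a Kullback–Leibler (KL) penalty, and it assumes that the penalized value has a unique maximizer. We determine when this assumption is guaranteed and what can be achieved without it. The setting has logistic policies, $T+1$ binary decisions, bounded states, a return in $[0,1]$, and arbitrary non-Markov transitions.

If the standard of care gives each action probability at least $\epsilon$, then the maximizer is unique for all nondegenerate laws if and only if the penalty weight is at least $\epsilon^{-T}$. From this threshold on, the objective is strictly concave. Below it, maximization is NP-hard.

We then maximize the return-weighted log likelihood, which is concave and has no importance weights, over a KL trust region of radius $\kappa$. At every horizon, the solution is no worse than the standard of care and is within $1-e^{-\kappa}$ of the best logistic policy in the region. We find its exact worst-case value as a function of the baseline value, the optimal value and $\kappa$, and we prove that this whole curve is optimal. Over polynomially bounded coefficient sets, polynomially many trajectories approach the curve. Beating it by a fixed margin within the class takes order $2^T$ trajectories, even in a randomized trial, and cannot be done in polynomial time unless NP = RP.

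## 1 Introduction

Treatment policies map patient covariates to decisions, and a policy learned from health records is more credible if it resembles the care that produced those records. Weisenthal, Thurston and Ertefaie (2023a) proposed relative sparsity, under which a suggested policy differs from the standard of care in few coefficients. To perform inference, Weisenthal, Thurston and Ertefaie (2023b) nested a Trust Region Policy Optimization (TRPO) objective (Schulman et al., 2015) within that framework, and Weisenthal (2026) refined the variance estimator. Their theory assumes a unique global maximizer. They note that this may be too restrictive, and they suggest that the weighted likelihood of Ueno et al. (2012) might be a better base objective. We settle both points in the worst case.

Weighted likelihood has a long history in policy search (Dayan and Hinton, 1997; Peters and Schaal, 2007). It bounds the value from below, which gives monotone improvement (Le Roux, 2016; Ghosh et al., 2020; Vaswani et al., 2022). The trust region bounds of Schulman et al. (2015) and Achiam et al. (2017) involve horizon factors and a surrogate that is not concave in the coefficients. Guarantees of global optimality use unrestricted policies (Štrupl et al., 2022) or carry approximation and distribution shift terms (Agarwal et al., 2021). Without such conditions, policy search can be computationally and statistically intractable (Vlassis et al., 2012; Jia et al., 2023). Recent work treats this direction of the KL divergence in contextual bandits under a coverage condition (Zhao et al., 2026), and the convexity of trust regions (Deshmukh et al., 2026). To our knowledge, the best guarantee attainable inside a trust region has not been determined.

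Our contribution has four parts.

First, we find the exact penalty weight at which uniqueness becomes automatic, and we show that the same weight separates concave from NP-hard problems (Theorem 1). It grows exponentially with the horizon.

Second, we show that one weighted logistic regression is nearly globally optimal in the trust region (Theorem 2). No outcome model, Markov transitions or positivity constant is needed.

Third, we give a finite-sample version, with a confidence band for the value that survives selection without sample splitting (Theorem 3).

Fourth, we prove that the guarantee of Theorem 2 is optimal at every baseline value, optimal value and radius, for both statistical and computational reasons (Theorem 4). This is our main conclusion: in the worst case, importance sampling and non-concave optimization add nothing to weighted likelihood unless one has exponentially many trajectories and superpolynomial time. The direction of the divergence matters. If it is reversed, and extreme propensities and one frozen coefficient are allowed, then securing any fixed improvement within the class is NP-hard with a single decision (Theorem 5).

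## 2 Notation

Subscripts $0$ and $n$ mark population and sample quantities. We write $E$ for expectation under the data-generating law, $E_\beta$ for expectation under the policy indexed by $\beta$, and $E_n$ for the average over $n$ independent trajectories. Let $\sigma(x)=1/(1+e^{-x})$, and define
$$\mathrm{kl}(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q},\qquad D(a,x)=\mathrm{kl}(\sigma(a),\sigma(x)).$$
The function $D(a,\cdot)$ is convex and 1-Lipschitz, with second derivative $\sigma'$. Also, $D(0,x)=\log\cosh(x/2)$.

## 3 Background

### 3.1 Multi-stage decision processes

A trajectory is $(S_0,A_0,\dots,S_T,A_T,S_{T+1})$, with $S_t\in\mathbb R^K$ and $A_t\in\{0,1\}$. Each state may depend on the entire past. The return $G$ is a function of the trajectory, such as a sum of rewards. Policies have the form $\pi_\beta(1\mid s)=\sigma(\beta^Ts)$, and the standard of care is $\pi_{b_0}$. Define
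$$l(\beta)=\sum_{t=0}^T\log\pi_\beta(A_t\mid S_t),\qquad r_\beta=e^{l(\beta)-l(b_0)}.$$
The value, the baseline value and the divergence from the standard of care are
$$V_0(\beta)=E_\beta G=E(r_\beta G),\qquad v_0=EG,\qquad KL_0(\beta)=-E\log r_\beta .$$

### 3.2 On uniqueness with TRPO

The base objective of Weisenthal et al. (2023b) is
$$M_0(\beta)=V_0(\beta)-\gamma KL_0(\beta),\qquad\gamma>0.$$
The divergence is convex in $\beta$, but the value is not concave. Any maximizer of $M_0$ also maximizes the value among policies whose divergence is no larger than its own. The underlying problem is therefore
$$V_0^*=\sup_{\beta\in\mathcal B_\kappa}V_0(\beta),\qquad \mathcal B_\kappa=\{\beta\in\mathcal B:KL_0(\beta)\le\kappa\},\qquad\kappa>0. \tag{1}$$
Here $\mathcal B$ is a closed convex set that contains $b_0$. It may be $\mathbb R^K$, or an $\ell_1$ ball around $b_0$, which encourages relative sparsity. It may also be the post-selection class, in which some coefficients are frozen at their behavioral values.

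## 4 Methodological Contributions

### 4.1 A concave base objective

Define the return-weighted log likelihood ratio
$$L_0(\beta)=E(G\log r_\beta).$$
This function is concave. Our estimand $\beta_{0,\kappa}$ maximizes $L_0$ over $\mathcal B_\kappa$, with ties broken by the smallest divergence. Under Assumption 3 below, $KL_0$ is strictly convex and $\mathcal B_\kappa$ is compact, so $\beta_{0,\kappa}$ exists and is unique.

### 4.2 The guarantee curve

By the data processing inequality, $\mathrm{kl}(v_0,V_0^*)\le\kappa$. For $0<v\le u<1$ with $\mathrm{kl}(v,u)\le\kappa$, define
$$\Gamma_\kappa(v,u)=\max\left\{v,\ u\exp\left(-\frac{\kappa-\mathrm{kl}(v,u)}{v}\right)\right\}. \tag{2}$$
We will show that this is the value that can be guaranteed when the baseline is $v$ and the optimum is $u$. It equals $u$ when $u$ is as large as the radius permits.

## 5 Estimation

Let $\mathcal B$ be a fixed, known, compact convex set of $\ell_1$ diameter at most $B$. It must contain $b_0$, which may be unknown. For $\alpha\in(0,1)$, set
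$$e_n=10(T+1)B\sqrt{\frac{2\log(2K/\alpha)}{n}}.$$
Let $b_n$ maximize $E_nl$ over $\mathcal B$, and put
$$KL_n(\beta)=E_n\{l(b_n)-l(\beta)\},\qquad L_n(\beta)=E_n[G\{l(\beta)-l(b_n)\}].$$
The estimator is
$$\beta_{n,\kappa}\in\arg\max\{L_n(\beta):\beta\in\mathcal B,\ KL_n(\beta)\le\kappa-e_n\}. \tag{3}$$
Both steps are convex programs, and neither uses an importance weight.

## 6 Theory

### 6.1 Assumptions

**Assumption 1.** Given the past, $A_t$ is drawn from $\pi_{b_0}(\cdot\mid S_t)$.

**Assumption 2.** We have $\|S_t\|_\infty\le1$, $0\le G\le1$ and $0<v_0<1$.

**Assumption 3.** The matrix $E\sum_{t=0}^TS_tS_t^T$ is nonsingular.

**Assumption 4.** Almost surely, $\pi_{b_0}(a\mid S_t)\ge\epsilon$ for both actions and all $t\le T$.

The usual causal conditions of consistency, no interference and sequential randomization make $V_0$ a counterfactual value. They play no other role. Any bounded problem can be rescaled to meet the bounds in Assumption 2, so $\gamma$ is measured in units of the range of the return. Only Theorem 1 requires Assumption 4.

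### 6.2 Preliminary remarks and results

**Lemma 1.** *Under Assumptions 1 and 2, for every $\beta$,*
$$v_0\exp\left(\frac{L_0(\beta)}{v_0}\right)\le V_0(\beta)\le1-(1-v_0)\exp\left(-\frac{KL_0(\beta)+L_0(\beta)}{1-v_0}\right). \tag{4}$$
*In particular,*
$$L_0(\beta)\le V_0(\beta)-v_0\le1-e^{-KL_0(\beta)-L_0(\beta)}. \tag{5}$$

*Proof.* See Appendix A.1.

The lower bound in (4) is the classical one of Dayan and Hinton (1997). The upper bound is the same inequality applied to $1-G$. It is useful because the log likelihood ratios weighted by $G$ and by $1-G$ sum to $-KL_0$. Inside a trust region, a single concave function therefore controls the value from both sides.

### 6.3 The uniqueness threshold

**Theorem 1.** *Fix $T\ge0$, $\epsilon\in(0,1/2]$ and $\gamma>0$, and consider the laws that satisfy Assumptions 1–4.*

*(i) If $\gamma\ge\epsilon^{-T}$, then for each such law the Hessian of $M_0$ is negative definite everywhere, and $M_0$ has exactly one maximizer on $\mathbb R^K$.*

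*(ii) If $\gamma<\epsilon^{-T}$, then some such law $P$, with $K=3$, has at least two global maximizers. Moreover, there is $c>0$ with the following property for every $n$. Any confidence set that contains a maximizer with probability at least $1-\alpha$ under all these laws has diameter at least $c$ with $P$-probability at least $1-2\alpha$.*

*(iii) If $\gamma<\epsilon^{-T}$, then for some $c>0$ it is NP-hard to approximate $\max M_0$ to within $c$. The input is an explicitly listed law with finite support, and $K$ is part of the input.*

*Proof.* See Appendices A.3 and A.4.

In case (i), the uniqueness and nonsingular Hessian assumptions of Weisenthal et al. (2023b) hold automatically. However, even a trial with fair coins needs $\gamma\ge2^T$ for this guarantee. Such a penalty permits almost no change of policy when $T$ is large, which motivates a different base objective.

### 6.4 Near-optimality of weighted likelihood

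**Theorem 2.** *Under Assumptions 1–3, for every $T$, $\kappa$ and closed convex $\mathcal B$ containing $b_0$,*
$$V_0(\beta_{0,\kappa})\ge\Gamma_\kappa(v_0,V_0^*)\ge v_0,$$
*and*
$$V_0^*-V_0(\beta_{0,\kappa})\le(1-v_0)\left(1-e^{-\kappa/(1-v_0)}\right)\le1-e^{-\kappa}. \tag{6}$$

*Proof.* See Appendix A.5.

The gain available in a trust region can be of order $\sqrt\kappa$, whereas the loss in (6) is at most $\kappa$. For example, if $v_0=0.5$ and $\kappa=0.02$, the optimum can be as high as $0.599$, and the loss is below $0.02$ at any horizon.

**Theorem 3.** *Suppose that Assumptions 1–3 hold, that $\mathcal B$ is as in Section 5, and that $2e_n\le\kappa$. Put $\Delta_n=e_n(1+1/\kappa)$ and $e_n'=2e_n+\sqrt{e_n/2}$. With probability at least $1-\alpha$, both of the following hold.*

*(i) The estimator (3) lies in $\mathcal B_\kappa$, and*
$$V_0(\beta_{n,\kappa})\ge\Gamma_\kappa(v_0,V_0^*)-\Delta_n/v_0,\qquad V_0^*-V_0(\beta_{n,\kappa})\le1-e^{-\kappa}+\Delta_n .$$

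*(ii) Simultaneously for all $\beta\in\mathcal B$,*
$$L_n(\beta)-e_n'\le V_0(\beta)-v_0\le1-\exp\{-KL_n(\beta)-L_n(\beta)-e_n-e_n'\}.$$

*Proof.* See Appendix A.6.

For fixed $\kappa$, $v_0$, $\alpha$ and accuracy, $n$ of order $(T+1)^2B^2\log(2K)$ suffices.

### 6.5 Optimality of the guarantee curve

Fix $\kappa>0$, $\eta\in(0,1)$, and $0<v<u<1$ with $\mathrm{kl}(v,u)\le\kappa$. Take $\mathcal B=\mathbb R^K$. Let $\mathcal P$ consist of the laws that satisfy Assumptions 1–3 together with
$$b_0=0,\qquad|v_0-v|\le\eta,\qquad V_0^*\ge u-\eta .$$
Under these laws, every action is assigned by a fair coin, and the analyst knows this. Say that $\beta$ *beats the curve* if $KL_0(\beta)\le\kappa$ and $V_0(\beta)>\Gamma_\kappa(v,u)+\eta$.

**Theorem 4.**

*(i) There are $K$ and $c>0$, depending only on $(\kappa,v,u,\eta)$, such that the following holds for all large $T$ and all $n\le c2^T$. For every estimator, there is a law in $\mathcal P$, with this $K$ and $T$, under which the estimator beats the curve with probability at most $\eta$. Under that law, some $\beta\in\mathcal B_\kappa$ with $\|\beta\|_1=O(T)$ has value at least $u-\eta$.*

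*(ii) Suppose that the law is supplied as a circuit that computes the states and the return from past actions, with $K$ and $T$ part of the input. Unless NP = RP, no randomized polynomial-time algorithm beats the curve with probability at least $\eta$ on every such law in $\mathcal P$.*

*Proof.* See Appendix A.7.

Theorem 3 applies to the laws in (i) with $B=O(T)$. Thus $O(T^4)$ trajectories come within any fixed margin of the curve, and order $2^T$ are needed to pass it by a fixed margin.

If $u=1-(1-v)e^{-\kappa/(1-v)}$, then $\Gamma_\kappa(v,u)=v$, so the first bound in (6) is optimal for every baseline value. Letting $v\to0$ shows that the best worst-case regret is exactly $1-e^{-\kappa}$, both for $n=o(2^T)$ and, unless NP = RP, in polynomial time.

### 6.6 A single stage, and the direction of the divergence

The computational barrier does not need a long horizon if propensities can be extreme.

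**Theorem 5.** *Let $T=0$, and let $\mathcal B$ freeze one coefficient at its behavioral value. The input is an explicitly listed law with finite support that satisfies Assumptions 1 and 2. Fix $\kappa,\eta>0$.*

*(i) It is NP-hard to distinguish $V_0^*\ge1-e^{-\kappa}-\eta$ from $V_0^*\le\eta$.*

*(ii) Replace the constraint in (1) by the reversed constraint $E_\beta\log r_\beta\le\kappa$. Let $0<v<u<1$ with $\mathrm{kl}(u,v)<\kappa$. Among laws with $|v_0-v|\le\eta$, it is NP-hard to distinguish an optimum of at least $u-\eta$ from one of at most $v+\eta$.*

*Proof.* See Appendix A.8.

For these inputs, the value of a given policy can be computed in polynomial time. Hence, unless P = NP, no polynomial-time method that stays in the reversed trust region has a better worst-case guarantee than keeping the standard of care. For small $\kappa$, its regret is of order $\sqrt\kappa$. The direction used by Weisenthal et al. (2023b) reduces this to order $\kappa$.

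## 7 Inference for the value and the coefficients

### 7.1 The value

The band in Theorem 3(ii) is simultaneous. It therefore remains valid when the radius, the sparsity level and the active coefficients are chosen from the same data, provided that the chosen policy lies in $\mathcal B$. The inequality $L_n(\beta)>e_n'$ certifies improvement on the standard of care.

If $L_n(\beta)\ge0$ and $KL_n(\beta)\le\kappa-e_n$, as is true of $\beta_{n,\kappa}$, the band has width at most $1-e^{-\kappa}+2e_n'$. Appendix A.7 shows that a simultaneous band cannot reduce the leading term when $n=o(2^T)$. This term accounts for trajectories that the suggested policy reaches and the data do not. Bottou et al. (2013) measure the same phenomenon with clipped importance weights.

### 7.2 The coefficients

For $c>0$, the penalized objective $L_0-cKL_0$ equals $E\{(G+c)l(\beta)\}$ up to a constant. Under Assumptions 1–3, its Hessian is negative definite. It also tends to $-\infty$, because it is at most $cEl(\beta)$ plus a constant. It thus has a unique finite maximizer for every $c$ and $T$.

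That maximizer is $\beta_{0,\kappa}$ with $\kappa$ equal to its own divergence, so Theorem 2 applies to it. Standard theory for concave M-estimators (Haberman, 1989) gives asymptotic normality of the corresponding weighted logistic regression, with the usual sandwich variance.

## 8 Discussion

The uniqueness assumption behind inference for relative sparsity is guaranteed exactly when $\gamma\ge\epsilon^{-T}$. Weighted likelihood removes the need for it, at a cost in value of at most $1-e^{-\kappa}$. In the worst case, every method with subexponential data pays this cost, and so does every polynomial-time method unless NP = RP.

Our results are theoretical, and we report no simulations or data analysis. The lower bounds use rare subgroups or rare treatment sequences. On a particular dataset, the TRPO objective may have a unique maximizer for much smaller $\gamma$, and importance sampling may improve on weighted likelihood. The positive results need a correctly specified behavioral model, and their causal reading needs the absence of unmeasured confounding. We have not found the best polynomial-time guarantee when both $T$ and $\epsilon$ are held fixed.

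## A Appendix

### A.1 Proof of Lemma 1

Apply Jensen's inequality under the probability measures with densities $G/v_0$ and $(1-G)/(1-v_0)$. Since $Er_\beta=1$, this gives
$$\frac{V_0(\beta)}{v_0}\ge\exp\frac{E(G\log r_\beta)}{v_0},\qquad\frac{1-V_0(\beta)}{1-v_0}\ge\exp\frac{E\{(1-G)\log r_\beta\}}{1-v_0}.$$
We have $E\{(1-G)\log r_\beta\}=-KL_0(\beta)-L_0(\beta)$, which proves (4). For (5), use $e^x\ge1+x$ and the convexity inequality
$$e^{-x}\le v_0+(1-v_0)e^{-x/(1-v_0)}. \tag{7}$$
∎

### A.2 Conventions for the constructions

We specify a state through its *logit* $\beta^TS_t$, viewed as a linear function of the coefficients. Unspecified states are zero, so that every policy tosses a fair coin there. Rescaling coordinates gives $\|S_t\|_\infty\le1$ without changing the set of policies. Returns are binary and can be recorded in the terminal state.

We often mix patient types. This stays within the model, because transitions may depend on the whole past. Both $V_0$ and $KL_0$ are linear in the mixture. By the chain rule,
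$$KL_0(\beta)=\sum_{t=0}^TE\,D(b_0^TS_t,\beta^TS_t).$$
We call a contribution to a divergence a *cost*.

### A.3 Proof of Theorem 1(i)

Fix $\beta$ and a direction $h\ne0$. With $p_t=\pi_\beta(1\mid S_t)$, put
$$Z=\sum_t(A_t-p_t)h^TS_t,\qquad I_t=p_t(1-p_t)(h^TS_t)^2,\qquad I=\sum_tI_t.$$
Bounded states permit differentiation under the expectation, so
$$h^T\nabla^2V_0h=E_\beta\{G(Z^2-I)\},\qquad h^T\nabla^2KL_0h=EI.$$
Assumption 3 gives $EI>0$. Under $\pi_\beta$, the summands of $Z$ are martingale differences, so $E_\beta Z^2=E_\beta I$. Therefore
$$h^T\nabla^2M_0h=E_\beta I-\gamma EI-E_\beta\{GI+(1-G)Z^2\}. \tag{8}$$
Only $t$ actions precede $S_t$. Hence
$$E_\beta I_t=E\Big\{I_t\prod_{j<t}\frac{\pi_\beta(A_j\mid S_j)}{\pi_{b_0}(A_j\mid S_j)}\Big\}.$$
If $T\ge1$, the product is strictly less than $\epsilon^{-T}$ for every $t\le T$. Then $E_\beta I<\gamma EI$, and (8) is negative. If $T=0$, then $E_\beta I=EI\le\gamma EI$. The last expectation in (8) is then positive, because both $I$ and $Z^2$ are positive when $h^TS_0\neq0$.

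Thus the Hessian is negative definite. The convex function $KL_0$ has the unique minimizer $b_0$, so it tends to infinity with $\|\beta\|$. As $V_0$ is bounded, a maximizer of $M_0$ exists, and it is unique. ∎

### A.4 Proof of Theorem 1(ii) and (iii)

The construction uses common patients to hold one coefficient away from its behavioral value. That coefficient sends rare patients along a path on which the penalty is weak.

Choose $\epsilon'\in[\epsilon,1/2]$ such that $a=\sigma^{-1}(\epsilon')$ is rational and $\gamma(\epsilon')^T<1$. The coefficients are $(x,y,z)$, and $b_0=(a,0,0)$.

**Common patients.** Half have initial logit $x$ and $G=0$. The other half have initial logit $y$ and $G=A_0$. Their objective is
$$C(x,y)=\tfrac12\{\sigma(y)-\gamma D(0,y)-\gamma D(a,x)\}.$$
The function $p\mapsto p-\gamma\,\mathrm{kl}(1/2,p)$ is strictly concave and has slope one at $1/2$. Hence $C$ has a unique maximizer $(a,y_*)$, and $y_*>0$. Write $C_*$ for the maximum.

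**Rare patients.** Each has a sign $\pm$, drawn by a fair coin. As long as all earlier actions equal one, the logit is $x+Hy$ for $t<T$, and it is $-Hy\pm z$ for $t=T$. The return is $\prod_{t=0}^TA_t$. Their objective is
$$F(x,y,z)=\frac12\sum_\pm\Big\{\sigma(x+Hy)^T\sigma(-Hy\pm z)-\gamma(\epsilon')^TD(0,-Hy\pm z)\Big\}-\gamma D(a,x+Hy)\sum_{t<T}(\epsilon')^t,$$
where the superscripts are powers. All behavioral logits are $a$ or $0$, so Assumption 4 holds. The states of the common and rare patients together span $\mathbb R^3$, so Assumption 3 holds for their mixtures.

Let $f(z)=F(a,y_*,z)$. Then
$$f''(0)=\sigma'(Hy_*)\left[\sigma(a+Hy_*)^T\{1-2\sigma(-Hy_*)\}-\gamma(\epsilon')^T\right].$$
Fix an integer $H$ large enough that this is positive. The function $f$ is even and tends to $-\infty$ with $|z|$. Let $f_*$ be its maximum and $z_*>0$ its smallest positive maximizer. Note also that $F$ is Lipschitz in $(x,y)$, with a constant $\Lambda$ that does not depend on $z$.

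**Mixing.** Let $\Phi(x,y,z)$ be $\Lambda$-Lipschitz in $(x,y)$, where $z$ may be a vector, and suppose that $\Phi(a,y_*,\cdot)$ attains its maximum. We claim that, as $\theta\to0$,
$$\max\{(1-\theta)C+\theta\Phi\}=(1-\theta)C_*+\theta\{\max_z\Phi(a,y_*,z)+o(1)\}, \tag{9}$$
uniformly in such $\Phi$. We also claim that the $z$-part of any maximizer maximizes $\Phi(a,y_*,\cdot)$ up to $o(1)$.

To see this, let $\rho$ be the distance from $(x,y)$ to $(a,y_*)$. The mixed objective is at most
$$(1-\theta)C_*+\theta\Phi(a,y_*,z)+\{\theta\Lambda\rho-(1-\theta)(C_*-C)\}.$$
For each $\rho_0>0$, the gap $C_*-C$ is at least a positive multiple of $\rho$ on $\{\rho\ge\rho_0\}$, because $D$ grows linearly. The term in braces is therefore at most $\theta\Lambda\rho_0$ for small $\theta$. Comparison with $(x,y)=(a,y_*)$ proves both claims.

**Part (ii).** Take $\Phi=F$ and a small $\theta$, and call the resulting law $P$. Every maximizer has $|z|\ge z_*/2$. The objective is even in $z$, so there are at least two maximizers.

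Next, mix in with probability $\omega$ a patient whose initial logit is $z$. Give this patient the return $A_0$ to obtain $P_+$, or $1-A_0$ to obtain $P_-$. For small $\omega$, all maximizers under $P_\pm$ lie near those under $P$, and so have $|z|>z_*/4$. Comparing $z$ with $-z$ shows that they have sign $\pm$.

A valid confidence set thus meets $\{\pm z>z_*/4\}$ with $P_\pm$-probability at least $1-\alpha$. Let $\omega\to0$ with $n$ fixed. Both sampling laws converge in total variation to the sampling law under $P$. Hence, under $P$, the set meets both regions with probability at least $1-2\alpha$.

**Part (iii).** For a 3-regular graph with $N$ vertices and edge set $\mathcal E$, let $\mu$ be the smallest fraction of edges left uncut by a bipartition. It is NP-hard to approximate $\mu$ to within some absolute additive constant (Berman and Karpinski, 1999).

Give each vertex a coefficient $z_i$ and its own rare patients. Give each edge $ij$ a patient with initial logit $z_i+z_j$ and $G=0$. Mix these so that their objective is
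$$\Phi=\frac{1-\omega}{N}\sum_iF(x,y,z_i)-\frac{\omega\gamma}{|\mathcal E|}\sum_{ij\in\mathcal E}D(0,z_i+z_j).$$
As $\omega\to0$, uniformly over graphs,
$$\max_z\Phi(a,y_*,z)=(1-\omega)f_*-\omega\gamma D(0,2z_*)\{\mu+o(1)\}. \tag{10}$$
For the lower bound in (10), set $z_i=\pm z_*$ according to an optimal cut.

For the upper bound, note that this lower bound forces the average of $f_*-f(z_i)$ to be $O(\omega)$ at a maximizer. Fix $\zeta\in(0,z_*)$. The gap $f_*-f$ is bounded away from zero on $\{|z|\le z_*-\zeta\}$, so only an $O(\omega)$ fraction of vertices lie there. By regularity, they touch only an $O(\omega)$ fraction of edges. At least a fraction $\mu-O(\omega)$ of edges therefore join vertices of equal sign and magnitude above $z_*-\zeta$. Each of these costs at least $D(0,2z_*-2\zeta)$. Since $\zeta$ is arbitrary, (10) follows.

Fix a small rational $\omega$ and then a small rational $\theta$, neither depending on the graph. By (9) and (10), a sufficiently small constant error in $\max M_0$ determines $\mu$ to the accuracy at which it is NP-hard. ∎

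### A.5 Proof of Theorem 2

Let $L_*=L_0(\beta_{0,\kappa})$. Since $b_0$ is feasible, $L_*\ge0$. Define the increasing function
$$\phi(x)=(1-v_0)\left(1-e^{-x/(1-v_0)}\right).$$
Each $\beta\in\mathcal B_\kappa$ has $KL_0(\beta)+L_0(\beta)\le\kappa+L_*$. The upper bound in (4) therefore gives
$$V_0^*-v_0\le\phi(\kappa+L_*). \tag{11}$$
Equivalently,
$$L_*\ge(1-v_0)\log\frac{1-v_0}{1-V_0^*}-\kappa=v_0\log\frac{V_0^*}{v_0}-\{\kappa-\mathrm{kl}(v_0,V_0^*)\}.$$
Together with $L_*\ge0$ and the lower bound in (4), this yields
$$V_0(\beta_{0,\kappa})\ge v_0e^{L_*/v_0}\ge\Gamma_\kappa(v_0,V_0^*). \tag{12}$$
Next, $\phi'\le1$ on $[0,\infty)$, so (11) implies
$$V_0^*-v_0\le\phi(\kappa)+L_*. \tag{13}$$
By (5), $L_*\le V_0(\beta_{0,\kappa})-v_0$. By (7), $\phi(\kappa)\le1-e^{-\kappa}$. This proves (6). ∎

### A.6 Proof of Theorem 3

**Uniform deviations.** For $g\in\{G,1\}$, let
$$W_g=\sup_{\beta\in\mathcal B}\left|(E_n-E)[g\{l(\beta)-l(b_0)\}]\right|.$$
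The stage-$t$ summand is a 1-Lipschitz function of $(\beta-b_0)^TS_t$ that vanishes at zero. Apply symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) to each stage. With independent random signs $\xi_i$,
$$EW_g\le4B\sum_{t=0}^TE\Big\|\frac1n\sum_i\xi_iS_{i,t}\Big\|_\infty\le4(T+1)B\sqrt{\frac{2\log(2K)}n}.$$
Changing one trajectory changes $W_g$ by at most $2(T+1)B/n$. The bounded differences inequality then gives $W_g\le e_n/2$ with probability at least $1-\alpha/2$. Thus, with probability at least $1-\alpha$,
$$\left|(E_n-E)[g\{l(\beta)-l(\beta')\}]\right|\le e_n\quad\text{for all }\beta,\beta'\in\mathcal B\text{ and }g\in\{G,1\}. \tag{14}$$
We work on this event. Because $b_n$ maximizes $E_nl$ and $b_0$ maximizes $El$, we have $|KL_n-KL_0|\le e_n$ on $\mathcal B$.

**Part (i).** The last inequality gives $\beta_{n,\kappa}\in\mathcal B_\kappa$. Put $\tau=1-2e_n/\kappa$ and $\tilde\beta=b_0+\tau(\beta_{0,\kappa}-b_0)$. By convexity, $KL_0(\tilde\beta)\le\kappa-2e_n$, so $\tilde\beta$ is feasible in (3). By concavity, $L_0(\tilde\beta)\ge\tau L_*$.

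From (12), $L_*\le v_0\log(1/v_0)<1/2$. Hence (14) gives
$$L_0(\beta_{n,\kappa})\ge\tau L_*-e_n\ge L_*-\Delta_n .$$
By (4) and (12), $V_0(\beta_{n,\kappa})\ge\Gamma_\kappa(v_0,V_0^*)e^{-\Delta_n/v_0}$, which implies the first bound. The second follows from (5) and (13).

**Part (ii).** We have $KL_0(b_n)\le e_n$, so Pinsker's inequality gives $|V_0(b_n)-v_0|\le\sqrt{e_n/2}$. By (5), $L_0\le V_0-v_0\le L_0+KL_0$. Hence $|L_0(b_n)|\le e_n+\sqrt{e_n/2}$.

By (14), $L_n(\beta)$ is within $e_n$ of $L_0(\beta)-L_0(b_n)$. Therefore $|L_n-L_0|\le e_n'$ on $\mathcal B$. Substituting into (5) completes the proof. ∎

### A.7 Proof of Theorem 4

We tie a visible improvement and a rarely observed treatment path to the same coefficient. The rare path ends in a combination lock, a standard device in lower bounds (Kakade, 2003). The point of the construction is to reach the lock at exactly the divergence that Lemma 1 allows.

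**Parameters.** Put $w=\Gamma_\kappa(v,u)\in[v,u]$, and define $q\in[0,1)$ by $u=w+(1-w)q$. By (2),
$$\mathrm{kl}(v,w)+(1-v)\log\frac1{1-q}=\mathrm{kl}(v,u)+v\log\frac uw\le\kappa, \tag{15}$$
with equality if $w>v$.

Choose rational $(v',w',q')$ close to $(v,w,q)$, with $v'$ a multiple of $2^{-m_1}$ for some integer $m_1$. We require $w'\ge v'$, with $w'=v'$ if $w=v$. We also require that the left side of (15), evaluated at the primed values, equal some $\kappa'<\kappa$. To arrange this, first decrease $w$ slightly if $w>v$, or decrease $q$ slightly if $w=v$, and then approximate by rationals.

There is a coefficient $z$ and there are $J$ further coefficients. All are zero under the standard of care. A trajectory has up to three phases, and $T+1=m_1+m+J$.

**Phase 1.** The first $m_1$ actions are the binary digits of an integer $Y$, most significant first. The patient *succeeds* if $Y\ge(1-v')2^{m_1}$. Let $Q_1$ spread mass $w'$ uniformly over the successful sequences and mass $1-w'$ uniformly over the others. At each history, the logit is $z$ times the conditional log odds of action one under $Q_1$.

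These log odds are nonnegative, because the density of $Q_1$ is nondecreasing in $Y$. At each history, either every continuation after action one succeeds, or every continuation after action zero fails. Backward induction then shows that the success probability $s(z)$ is nondecreasing in $z$.

Let $c_1(z)$ be the cost of this phase. We have
$$s(1)=w',\qquad c_1(1)=\mathrm{kl}(v',w'),\qquad c_1(z)\ge\mathrm{kl}(v',s(z)),$$
where the last relation is the data processing inequality.

**Phase 2.** A patient who has not succeeded makes $m$ more decisions. At the $j$th, the logit is
$$z\log\left(1+\frac{2^jq'}{1-q'}\right)$$
if all earlier actions in this phase were one, and zero otherwise. The patient *passes* if all $m$ actions are one.

When $z=1$, the actions in this phase have the law
$$(1-q')\,\mathrm{Uniform}\{0,1\}^m+q'\,\delta_{(1,\dots,1)},$$
as one checks by computing its conditional odds. The probability of passing is thus at least $q'$, while under the standard of care it is $2^{-m}$. The cost $c_2(z)$, conditional on entering the phase, is nondecreasing for $z\ge0$, and
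$$c_2(1)=\log\frac1{1-q'}-2^{-m}\log\left(1+\frac{2^mq'}{1-q'}\right). \tag{16}$$

**Phase 3.** A patient who passes makes $J$ more decisions, whose logits are the remaining $J$ coefficients. Fix a set of *keys* $\mathcal K\subseteq\{0,1\}^J$. The return is one if the patient succeeded in Phase 1 or if the Phase 3 actions form a key. Otherwise it is zero. Let $P_\beta(\mathcal K)$ be the probability of producing a key, given that Phase 3 is reached.

Assumptions 1–3 hold, and $v'\le v_0\le v'+2^{-m}$. The divergence does not depend on $\mathcal K$.

**A good policy exists if $\mathcal K\ne\emptyset$.** Take $z=1$. Give the other coefficients magnitude $\log(4J/\eta)$ and the signs of some key. Then $P_\beta(\mathcal K)\ge1-\eta/4$, and the divergence is at most
$$\kappa'+2^{-m}J\log(4J/\eta).$$
This is below $\kappa$ when $m\ge J+m_0$, for a constant $m_0$ that does not depend on $J$. The value is at least $w'+(1-w')q'(1-\eta/4)$, which exceeds $u-\eta$ if the primed values are close enough. The law therefore belongs to $\mathcal P$. The first state coordinate is $O(T)$, so for fixed $J$ this policy has $\|\beta\|_1=O(T)$ after rescaling.

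**No feasible policy does well without a key.** We claim that
$$KL_0(\beta)\le\kappa\quad\Longrightarrow\quad V_0(\beta)\le w+\eta/2+P_\beta(\mathcal K). \tag{17}$$
Since $V_0(\beta)\le s(z)+P_\beta(\mathcal K)$, it suffices to show that $s(z)\le w+\eta/2$.

If $w=v$, then $s(z)=v'$ for all $z$. If $w>v$ and $z\le1$, then $s(z)\le w'$. If $w>v$ and $z>1$, feasibility gives
$$\mathrm{kl}(v',s(z))\le c_1(z)\le\kappa-(1-v')c_2(1).$$
By (16) and equality in (15), the right side tends to $\mathrm{kl}(v,w)$ as the primed values approach $(v,w,q)$ and $m\to\infty$. The function $\mathrm{kl}(v,\cdot)$ is strictly increasing on $[v,1)$. So (17) holds once the primed values are close enough and $m_0$ is large enough.

**Part (i).** Fix $J$ with $2^{-J}\le\eta^2/4$, so that $K=J+1$. Let $\mathcal K$ consist of one uniformly random key. Couple the sample with a sample from the law with $\mathcal K=\emptyset$, using the same actions. The two agree unless some trajectory reaches Phase 3, which has probability at most $n2^{-m}$.

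An estimator $\hat\beta$ computed from the second sample is independent of the key. Hence $P_{\hat\beta}(\mathcal K)$ has mean $2^{-J}$, and by Markov's inequality it exceeds $\eta/2$ with probability at most $\eta/2$.

By (17), the probability of beating the curve, averaged over keys, is at most $\eta/2+n2^{-m}$. This is at most $\eta$ if $n\le\eta2^{m-1}=c2^T$, where $c=\eta2^{-m_1-J}$. The same bound then holds for some fixed key.

**Part (ii).** Given a 3-CNF formula in $J$ variables, let $\mathcal K$ be its set of satisfying assignments, and take $m=J+m_0$. Round the log odds in Phases 1 and 2 to nonnegative rationals with polynomially many bits, keeping zeros at zero. This preserves the monotonicity of $s$ and $c_2$. Apart from monotonicity and data processing, the arguments above use only quantities evaluated at $z=1$, with fixed slack, so they remain valid. The law then has a circuit of polynomial size.

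If the formula is satisfiable, the law lies in $\mathcal P$. By (17), a policy that beats the curve has $P_\beta(\mathcal K)>\eta/2$. Run the supposed algorithm for its polynomial time bound, sample the Phase 3 actions from its output, and check them against the formula. This finds a satisfying assignment with probability bounded away from zero when one exists, and it never accepts otherwise. Hence NP = RP. ∎

**The width of a confidence band.** Take $u=1-(1-v)e^{-\kappa/(1-v)}$, so that $w=v$. Consider the feasible policy with $z=1$ and all other coefficients zero. Under $\mathcal K=\emptyset$, it has $L_0=0$. Its gains $V_0-v_0$ under $\mathcal K=\emptyset$ and $\mathcal K=\{0,1\}^J$ differ by at least $(1-v')q'-2^{-m}$.

The two sampling laws are within $n2^{-m}$ in total variation. An interval valid under both therefore has at least that length with probability at least $1-2\alpha-n2^{-m}$. For small $v$, close primed values and large $m$, the length is arbitrarily near $1-e^{-\kappa}$.

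### A.8 Proof of Theorem 5

We use the following result of Dinur et al. (2005). For every $k\ge3$ and $\delta>0$, given a $k$-uniform hypergraph with vertex weights summing to one, it is NP-hard to distinguish a minimum vertex cover weight of at most $1/(k-1)+\delta$ from one of at least $1-\delta$.

Thus, for each $\xi\in(0,1/2)$, there is $k$ for which it is NP-hard to distinguish a *light* instance, with a cover of weight at most $\xi$, from a *heavy* instance, in which every cover has weight at least $1-\xi$. Write $\mu_i$ for the weights and $\mathcal E$ for the edge set. The frozen coefficient equals one, and it supplies the constants in the logits below.

**Part (i).** Choose a rational $a$ with $1-e^{-\kappa}-\xi\le\sigma(a)\le1-e^{-\kappa}$. Each vertex has a free coefficient $y_i$, with behavioral value one. The patient types are as follows.

| Type | Probability | Logit | Return |
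|---|---|---|---|
| Vertex $i$ | $(1-\xi)\mu_i$ | $a-Hy_i$ | $A_0$ |
| Edge $e$ | $\xi/\lvert\mathcal E\rvert$ | $H'(1/2-\sum_{i\in e}y_i)$ | $0$ |

Choose positive integers $H$ and $H'$ such that
$$\sigma(a-H/(4k))\le\xi,\qquad e^{-H'/2}\le\kappa,\qquad H'/8-1>\kappa|\mathcal E|/\xi .$$

In a light instance, let $y$ be the indicator of a light cover. No treatment probability decreases, and $\mathrm{kl}(p,p')\le-\log(1-p')$ when $p\le p'$. Every patient therefore costs at most $\kappa$. The policy is feasible, and its value is at least $(1-\xi)^2\sigma(a)$.

In a heavy instance, take any feasible $y$. We have $\mathrm{kl}(p,\sigma(x))\ge(1-p)x-1$. An edge with $\sum_{i\in e}y_i<1/4$ would thus contribute at least $(\xi/|\mathcal E|)(H'/8-1)>\kappa$, so no such edge exists. It follows that $\{i:y_i\ge1/(4k)\}$ is a cover, and it has weight at least $1-\xi$. The value is therefore at most $2\xi$. Taking $\xi$ small proves (i).

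**Part (ii).** Fix a rational $\zeta\in(0,\min(\eta,1)/4)$. Choose a rational $a$ with $|\sigma(a)-v|\le\zeta$, $\sigma(a)<u$ and $\mathrm{kl}(u,\sigma(a))<\kappa$. The free coefficients are $z$ and the $y_i$, all with behavioral value zero.

| Type | Probability | Logit | Return |
|---|---|---|---|
| Main | $1-2\zeta$ | $a+z$ | $A_0$ |
| Vertex $i$ | $\zeta\mu_i$ | $H(2ky_i/\zeta-1)$ | $0$ |
| Edge $e$ | $\zeta/\lvert\mathcal E\rvert$ | $H'\{2(z-\sum_{i\in e}y_i)/\zeta-1\}$ | $0$ |

Here $|v_0-v|\le3\zeta\le\eta$. First fix an integer $H\ge4\kappa/\zeta+3$. Then choose $\xi$, which determines $k$, and an integer $H'\ge2\kappa|\mathcal E|/\zeta+3$, such that
$$\mathrm{kl}(u,\sigma(a))+\xi(H+1)+e^{-H'}\le\kappa. \tag{18}$$
For $h>0$, the reversed cost $\mathrm{kl}(p,\sigma(-h))$ obeys three elementary bounds. It is always at most $h+1$. It is at most $e^{-h}$ if $p\le\sigma(-h)$. It is at least $h/2-1$ if $p\ge1/2$.

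In a light instance, choose $z>0$ with $\sigma(a+z)=u$. Set $y_i=z$ on a light cover and $y_i=0$ elsewhere. No edge logit exceeds $-H'$, so (18) shows that this policy is feasible. Its value is $(1-2\zeta)u\ge u-\eta$.

In a heavy instance, suppose that a feasible policy has $z\ge\zeta$. An edge with $\sum_{i\in e}y_i<\zeta/2$ would have a positive logit, and would contribute at least $(\zeta/|\mathcal E|)(H'/2-1)>\kappa$. Hence $\{i:y_i\ge\zeta/(2k)\}$ is a cover, of weight at least $1/2$. Its vertices have nonnegative logits, and together they contribute at least $(\zeta/2)(H/2-1)>\kappa$. This contradicts feasibility.

Every feasible policy therefore has $z<\zeta$, and its value is at most $\sigma(a)+\zeta/4\le v+\eta$. ∎
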